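# Sharp Noise Thresholds for Locating Defects in Atomic Crystal Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much white Gaussian noise can be tolerated in locating the defects of a planar crystal image. The image is a superposition of wave-like components, of order \(N\) wavelengths wide. It has an unknown deformation of Hölder smoothness \(\beta>1\) and an unknown number \(K\) of defects. A defect with zero Burgers vector displaces the lattice by a field that decays like the inverse distance. Let \(\gamma\) be the strength of this field in units of the noise. For \(K\) of order \(N^\kappa\), \(0\le\kappa<2\), we prove that the threshold for recovery is

\[
\gamma_*^2=\max\Big\{4,\ (4-2\kappa)\frac{\beta+1}{\beta-1}\Big\}.
\]

Above it, a polynomial time estimator locates all but an arbitrarily small fraction of the defects to within a bounded number of wavelengths, with their Burgers vectors and with few false reports. This assumes that the defects are a large constant distance apart, and that every isolated cluster of them has a nonzero Burgers vector or a far field of strength at least \(\gamma\). Below the threshold there are such configurations on which no estimator locates a positive fraction of the defects. In particular, a fixed signal-to-noise ratio per atom suffices to find one point defect in an arbitrarily large image.

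**Keywords.** Wave-like components, crystal image analysis, dislocations, noise robustness, minimax threshold, multiscale testing.

**AMS subject classifications:** 62G10, 62M40, 42A99 and 65T99.

## 1 Introduction

### 1.1 Problem statement

An atomic crystal image is a superposition of a few wave-like components, one for each dominant reciprocal lattice vector. We choose the unit of length so that the wavelengths are of order one, and observe

\[
dY=f\,dx+\sigma\,dW\quad\text{on }\Omega=[-N,N]^2,\qquad
f(x)=\sum_{k=1}^J\alpha_k(x/N)\,e^{i\Phi_k(x)}, \tag{1}
\]

where \(W\) is white noise. The vector of phases has the form

\[
\Phi(x)=N\phi(x/N)+\sum_{z\in Z}D_z(x). \tag{2}
\]

Here \(\phi\) describes the lattice and its smooth deformation, \(Z\) is the set of defects, and \(D_z\) is the displacement caused by the defect \(z\). All of these are unknown, and so is the image inside the defect cores. The noise level \(\sigma\) stays fixed as \(N\) grows, which means a fixed signal-to-noise ratio per atom. The problem is to find \(Z\).

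A free dislocation makes the phase wind around every circle that encloses it. The difficult defects are the neutral ones, such as vacancies, interstitials, impurities and bound pairs of dislocations. Their cores carry bounded energy and can sit at any of order \(N^2\) places. A search based on the cores therefore needs a signal-to-noise ratio of order \(\log N\), as is usual in scan problems [2].

### 1.2 Synchrosqueezed transforms and crystal defects

Yang, Lu and Ying [16] introduced synchrosqueezed transforms into crystal image analysis, and the method was developed further in [14, 18]. Like geometric phase analysis [11], it reads the defects from the local phases and wave vectors. Yang and Ying [17] proved robustness bounds for the local wave vector estimate when the phase is smooth. Their experiments also show defects being found under very heavy noise, a situation that their theorems do not cover. They close by asking for a statistical theory in which the number and the positions of the unknown objects are not given.

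We give such a theory for defects. The starting point is that a neutral defect in a planar elastic medium has a displacement field of order \(1/|x-z|\); see [5, 7] for rigorous results on atomistic models. This field moves the coefficient of a normalized wave packet by \(O(1)\), whatever the width of the packet, so no single coefficient stands out from the noise. However, every scale contributes the same energy. The total between distances \(1\) and \(r\) is \(\gamma^2\ln r\) in units of \(\sigma^2\).

Noise imitates such a field with probability about \(r^{-\gamma^2/2}\), while a region of width \(r\) offers about \(r^2\) positions. The two balance at \(\gamma=2\). The smooth deformation can absorb the field beyond the distance

\[
L=N^{(\beta-1)/(\beta+1)}.
\]

With \(N^\kappa\) defects there are \(N^{2-\kappa}\) positions per defect, and the same balance gives

\[
\gamma_*(\kappa)^2=\max\Big\{4,\ (4-2\kappa)\frac{\beta+1}{\beta-1}\Big\}. \tag{3}
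\]

Theorems 2.4 and 2.5 show that (3) is the exact threshold for the configurations of Definition 2.3. In these, the defects are a large constant apart and no isolated cluster screens its own far field. For \(\beta=2\), the smoothness controlled in [17], the threshold for one defect is \(\gamma^2=12\).

### 1.3 Significance of this work

Above the threshold, neither the required signal-to-noise ratio nor the localization error grows with the image. The defects may have positive density and may be clustered at many scales. To our knowledge, no optimal noise threshold was previously known for locating crystal defects. The main difficulty is to keep the exact constant when the carrier waves are unknown and unboundedly many far fields overlap.

Several ingredients have earlier sources.

- Balancing a logarithmic energy against a logarithmic entropy is the argument of Kosterlitz and Thouless [13], made rigorous by Fröhlich and Spencer [8]. Garban and Sepúlveda [9] found a transition of that type in a different statistical problem, the recovery of a Gaussian free field from its values modulo a constant.
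- For one logarithmic singularity added to a Gaussian free field, the critical value \(2\) is that of multiplicative chaos and thick points [10, 12]. An analogous threshold for one path in a tree is proved in [1].
- For independent coordinates, sharp thresholds for recovering most of a sparse signal are given in [6]. There the signal must grow with the dimension.
- Our proofs use the truncated second moment method, as in [4], and dynamic programming on a randomly shifted grid, as in [3].

### 1.4 Organization

Section 2 defines the model and states the two main theorems. Section 3 constructs a test that uses one annulus of the image. Section 4 combines these tests into an estimator and describes its implementation. Section 5 concludes. The proofs are in Appendices A to C.

## 2 Crystal images with defects

### 2.1 The definition of the model

We use the real inner product \(\langle u,v\rangle=\Re\int u\bar v\). The data are the variables \(Y(u)=\langle f,u\rangle+\sigma W(u)\), where \(W\) is centered Gaussian with covariance \(\langle u,v\rangle\). Real images are included by taking the components in conjugate pairs.

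Fix \(J\ge1\), \(\beta>1\), \(\sigma>0\) and constants \(M,M_1,M_2,\ldots\ge1\). Positive constants \(C,c\) may depend on these and on the fixed parameters introduced later. They never depend on \(N\), on the number of defects, or on the scale considered.

**Definition 2.1.** A bounded function \(f\) on \(\Omega\) is a *crystal image* with finite defect set \(Z\subset\Omega_0=[-N/2,N/2]^2\) if it is given by (1) and (2) outside the *cores* \(B(z,M)\), \(z\in Z\), and the following conditions hold.

(A1) \(\|\alpha_k\|_{C^\beta}\le M\), \(\|\phi_k\|_{C^\beta}\le M\) and \(\alpha_k\ge1/M\) on \([-1,1]^2\).

(A2) Outside the cores, \(|\nabla\Phi_k|\le M\), and \(|\nabla\Phi_k-\nabla\Phi_l|\ge1/M\) for \(k\ne l\).

(A3) Each \(D_z\) is a smooth map from \(\{|x-z|\ge M\}\) to \((\mathbb R/2\pi\mathbb Z)^J\), and \(|\nabla^\nu D_z(x)|\le M_\nu|x-z|^{-\nu}\) for all \(\nu\ge1\).

The *charge* \(b_z\in\mathbb Z^J\) is the vector of winding numbers of \(D_z\). It lists the products of the Burgers vector with the reciprocal lattice vectors, divided by \(2\pi\). We write \(K=|Z|\).

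**Definition 2.2.** A *profile* is a vector \(p=(p_1,\ldots,p_J)\) of real trigonometric polynomials of degree at most \(M\). The profiles form a finite dimensional space \(\mathcal E\), with the norm of \(L^2([0,2\pi];\mathbb R^J)\). The *strength* of \(p\) at \(z\) is

\[
\|p\|_z=\frac1\sigma\Big(\sum_{k}\alpha_k(z/N)^2\int_0^{2\pi}p_k(\theta)^2\,d\theta\Big)^{1/2}.
\]

**Definition 2.3.** A nonempty set \(G\subset Z\) of diameter \(d\) is an *isolated cluster* if

\[
Md\le\min\{\operatorname{dist}(G,Z\setminus G),N\}.
\]

It is *\(\gamma\)-unscreened* if \(\sum_{z\in G}b_z\ne0\), or if there are \(z\in G\) and \(p\in\mathcal E\) with \(\gamma\le\|p\|_z\le M|G|(1+d)\) such that \(D_G=\sum_{y\in G}D_y\) has a real valued branch satisfying

\[
\Big|D_G(x)-\frac{p(\arg(x-z))}{|x-z|}\Big|\le M|G|\,\|p\|_z\frac{(1+d)^{1/2}}{|x-z|^{3/2}}
\quad\text{for }|x-z|\ge2M(1+d). \tag{4}
\]

We denote by \(\mathcal F(N,\gamma,R)\) the set of crystal images whose defects are at least \(R\) apart and whose isolated clusters are all \(\gamma\)-unscreened.

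A single defect is always an isolated cluster. So every defect is either a dislocation or has a far field of strength at least \(\gamma\). If there are no other isolated clusters, the defects may be of arbitrary types.

The condition puts no restriction on the geometry if the neutral defects share one profile and the nonzero charges lie in an open half-space. In that case nothing can cancel, and (4) follows by summing, with a larger \(M\).

### 2.2 Analysis of the model

**Theorem 2.4.** *Let \(0\le\kappa<2\), \(\gamma>\gamma_*(\kappa)\) and \(\epsilon\in(0,1)\). There are constants \(R\) and \(N_0\), and for each \(N\ge N_0\) a randomized estimator that returns a list of points with charges, such that the following holds.*

*Suppose \(f\in\mathcal F(N,\gamma,R)\) and \(K+1\ge N^\kappa\). With probability at least \(1-\epsilon\), one can discard at most \(\epsilon K\) defects and at most \(\epsilon K\) entries of the list, and match the rest one to one. Matched points are within distance \(R/5\), and their charges agree up to the order of the components.*

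*The estimator evaluates \(N^{O(1)}\) integrals and performs \(N^{O(1)}\) arithmetic operations.*

The estimator is not given the lattice, the deformation, the profiles or \(K\). For \(\kappa=0\) there is no condition on \(K\), and \(K=0\) is allowed. If \(K<1/\epsilon\), nothing is discarded.

For the converse, fix a perfect crystal \(f^0=\sum_k a_ke^{i\xi_k\cdot x}\) with \(a_k>0\) and distinct \(\xi_k\). Fix also a profile \(p\) of strength \(\gamma\) for these amplitudes. We assume that \(M\) and the \(M_\nu\) are large enough in terms of \(f^0\), \(p\) and \(\sigma\).

**Theorem 2.5.** *Fix \(R\ge1\) and let \(N\to\infty\).*

*(i) If \(\gamma<\gamma_*(0)\), there is a prior on images in \(\mathcal F(N,\gamma,R)\) with exactly one defect, of profile \(p\), under which the law of \(Y\) is at total variation distance \(o(1)\) from its law under \(f^0\).*

*(ii) Let \(0\le\kappa<2\), \(K=\lceil N^\kappa\rceil\) and \(\gamma<\gamma_*(\kappa)\). There is a prior on images in \(\mathcal F(N,\gamma,R)\) with \(K\) defects, all of profile \(p\), with the following property. For every estimator returning at most \(2K\) points, the expected number of defects within distance \(R\) of a returned point is \(o(K)\).*

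Some condition on clusters is necessary in Theorem 2.4. Two defects with profiles \(p\) and \(-p\) at a fixed distance change the image by a bounded energy. The proof of (i) applies to such a pair with \(\gamma=0\) and shows that it cannot be detected.

As an example, take a hexagonal crystal with its six leading components, each of amplitude \(a\). If \(A_0\) is the area per atom, then \(|\xi_k|^2=8\pi^2/(\sqrt3A_0)\), and the signal-to-noise ratio per atom is \(\mathrm{SNR}=6a^2A_0/\sigma^2\). A center of dilatation that adds the area \(\Delta A\) has displacement \(\Delta A\,x/(2\pi|x|^2)\). Hence

\[
\gamma^2=\frac{2\pi}{\sqrt3}\Big(\frac{\Delta A}{A_0}\Big)^2\mathrm{SNR}.
\]

For \(|\Delta A|=A_0\), one such defect can be found in an arbitrarily large image when \(\mathrm{SNR}\) exceeds \(\frac{2\sqrt3}{\pi}\cdot\frac{\beta+1}{\beta-1}\). Below this value it cannot be detected.

## 3 The annulus test

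In Sections 3 and 4 we work under the assumptions of Theorem 2.4, with \(R\ge1\). Fix \(\gamma_1\in(\gamma_*,\gamma)\), and then \(\eta\in(0,1/20)\) so small that

\[
\lambda':=(1-14\eta)\gamma_1^2/2>\gamma_*^2/2. \tag{5}
\]

Put \(\lambda=(1-4\eta)\gamma_1^2/2\) and \(n=\lceil\max\{\beta,6/\eta^2\}\rceil\). All centers below are within distance \(2L\) of \(\Omega_0\), and \(N\) is large, so all the regions used lie in \(\Omega\).

### 3.1 The definition of the annulus test

**Definition 3.1.** For a square \(S\) of side \(\rho\), let \(\mathcal M(S)\) be the set of \(J\)-tuples \(P\) of complex polynomials of degree at most \(n\) that satisfy, on \(S\),

\[
|\Re P_k|\le10M,\qquad|\Im P_k|\le10M\rho,\qquad
\operatorname{osc}\Im(P_k-P_l)\ge\frac{\rho}{10M}\quad(k\ne l).
\]

Write \(f_P=\sum_ke^{P_k}\). Fix a \(1/\rho\)-net of \(\mathcal M(S)\) in the supremum norm on \(S\), with at most \(\rho^C\) elements. The *local fit* \(\widehat P\) is an element of the net that maximizes \(2Y(f_P1_S)-\|f_P1_S\|^2\).

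**Definition 3.2.** The *charge estimate* on a circle of radius \(\varrho\) is computed from the local fits on \(\lceil2\pi\sqrt\varrho\rceil\) squares of side \(\sqrt\varrho\), with centers equally spaced on the circle. Pair the components of each fit with those of the next, using the permutation that minimizes their uniform distance on the next square. Follow each component around the circle, bridging its jumps by segments. The estimate is the vector of winding numbers of these curves about the origin, or zero if this is undefined.

**Definition 3.3.** Let \(x_0\) be a point and let \(r^{1+\eta}\le r'\le\min\{r^{1+2\eta},L\}\). Put

\[
\zeta=r^{\eta^2},\qquad\rho=r'/\zeta,\qquad
\mathcal T=\{r\zeta\le|x-x_0|\le\rho/\zeta\},\qquad
\ell=\ln\frac{r'}{r\zeta^3}.
\]

Let \(\widehat P\) be the local fit on the square \(S\) of side \(\rho\) centered at \(x_0+(\rho,0)\). For \(e\in\mathcal E\), define the template

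\[
\varphi_e(x)=\frac{i\,1_{\mathcal T}(x)}{|x-x_0|}\sum_ke_k(\arg(x-x_0))\,e^{i\Im\widehat P_k(x)}.
\]

Define \(X\in\mathcal E\) by

\[
\langle X,e\rangle=\frac{Y(\varphi_e)-\langle f_{\widehat P},\varphi_e\rangle}{\sigma\ell},\qquad e\in\mathcal E.
\]

The *annulus test* \(T(x_0,r,r')\) equals \(1\) if \(\|X\|\ge\gamma_1\) or if the charge estimate on the circle \(|x-x_0|=\rho\) is nonzero. Otherwise it equals \(0\).

### 3.2 Analysis of the annulus test

The proofs of the next three statements are in Appendix A. In each of them the radius is assumed to exceed a sufficiently large constant. We write \(8S\) for the square concentric with \(S\) and eight times as wide.

**Lemma 3.4.** *Suppose \(|f-f_P|\le\mu/\rho\) on \(S\), where \(P\in\mathcal M(S)\) and \(\ln\rho\le\mu\le c\rho\). With probability at least \(1-e^{-\ln^2\rho}\), after a relabeling of the components,*

\[
|e^{\widehat P_k-P_k}-1|\le C\mu/\rho\quad\text{on }8S,\qquad1\le k\le J.
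\]

**Lemma 3.5.** *Suppose \(\varrho\le L\) and no defect lies within distance \(\varrho/2\) of a circle of radius \(\varrho\). With probability at least \(1-e^{-c\ln^2\varrho}\), the charge estimate equals the total enclosed charge, up to the order of the components.*

**Theorem 3.6.** *The test \(T=T(x_0,r,r')\) depends only on the data in the annulus \(2r\le|x-x_0|\le r'/4\). Let \(G=Z\cap B(x_0,r')\).*

*(i) If \(G\) is empty, then \(\mathbb P(T=1)\le(r/r')^\lambda\).*

*(ii) If \(G\subset B(x_0,r)\) and \(1\le|G|\le(\log_2r)^2\), then \(\mathbb P(T=0)\le r^{-c}\).*

Since \(\lambda>2\), the false alarm probability in (i) outweighs the \((r'/r)^2\) choices made in passing from resolution \(r'\) to resolution \(r\). Nothing is asserted when a defect lies inside the annulus.

## 4 The multiscale estimator

### 4.1 The definition of the estimator

Let \(t_0\) be a large integer, and put

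\[
w_j=\lceil\eta t_j\rceil,\qquad t_{j+1}=t_j+w_j,\qquad r_j=2^{t_j}.
\]

The weights \(w_j\) are nondecreasing, and \(\eta t_j\le w_j\le2\eta t_j\). Let \(j_*\) be the first index with \(t_0\le\eta t_{j_*}\), and set \(R=10r_{j_*}\). Let \(m\) be the last index with \(r_m\le L\). For large \(N\) we have \(m>j_*\).

Take nested grids of half-open squares of sides \(r_0,\ldots,r_m\), and translate them all by one uniform random vector in \([0,r_m)^2\). A square of side \(r_j\) has *level* \(j\). A *leaf* is a square of level \(0\) that meets \(\Omega_0\). We write \(Q_j(a)\) for the square of level \(j\) containing a point or leaf \(a\), and \(Q^{++}\) for the square two levels above \(Q\) that contains it.

Let \(Q\) be a square of level \(j\le m-2\) that contains a leaf, and let \(x_Q\) be its center. We call \(Q\) *interior* if \(B(x_Q,r_{j+1})\subset Q^{++}\). Put \(T(Q)=T(x_Q,r_j,r_{j+1})\) if \(Q\) is interior, and \(T(Q)=0\) otherwise. The *weight* of \(Q\) is \(w(Q)=w_j\).

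**Definition 4.1.** A set \(A\) of leaves is *admissible* if each square of level \(j_*\) contains at most one of its leaves. A square \(Q\) of level at most \(m-2\) is *active* for \(A\) if it contains a leaf of \(A\) and \(Q^{++}\setminus Q\) contains none. Define

\[
\operatorname{cost}(A)=\sum_{Q\text{ active for }A}w(Q)\,(1-T(Q)).
\]

Let \(\widehat A\) be an admissible set that maximizes \(|A|-\operatorname{cost}(A)\). For each \(a\in\widehat A\), the estimator reports the center of \(a\). It attaches the charge estimate on the circle of radius \(2r_{j_*}\) about the center of \(Q_{j_*}(a)\).

A candidate configuration is thus tested only on the annuli where it predicts a clean far field. It pays nothing at the scales where its own clusters split.

### 4.2 Analysis of the estimator

Let \(A^*\) be the set of leaves that contain a defect. It is admissible and has \(K\) elements, because the defects are \(10r_{j_*}\) apart. Call a leaf \(a\) *false* if \(Q_{j_*}(a)\) contains no defect. Theorem 2.4 relies on two lemmas, in which \(t_0\) and then \(N\) are taken sufficiently large.

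**Lemma 4.2.** *\(\mathbb E\operatorname{cost}(A^*)\le\epsilon^2K/16\).*

**Lemma 4.3.** *With probability at least \(1-\epsilon/4\), every admissible set with \(F>\epsilon K/4\) false leaves has cost greater than \(2F\).*

The second lemma contains the comparison of energy and entropy. It says that the untested scales never allow a false configuration to escape. Both lemmas and Theorem 2.4 are proved in Appendix B.

### 4.3 Implementation

There are \(N^{O(1)}\) tests, and each uses local fits over nets of size \(N^{O(1)}\). The maximization over \(A\) is done by dynamic programming.

For a square \(Q\), consider the nonempty admissible sets inside it. Let \(V(Q)\) be the best value of \(|A|\) minus the costs of the active squares \(Q'\) with \(Q'^{++}\subset Q\). Let \(V'(Q)\) be the best value when, in addition, a sole occupied child of \(Q\) is charged its cost. On leaves, \(V=V'=1\).

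Let \(U(Q)\) be the largest sum of \(V\) over two or more children of \(Q\). Set \(U(Q)=-\infty\) if the level of \(Q\) is at most \(j_*\), or if there are no two such children. With \(Q'\) ranging over the children that contain leaves,

\[
\begin{aligned}
V(Q)&=\max\big\{U(Q),\ \max_{Q'}V'(Q')\big\},\\
V'(Q)&=\max\big\{U(Q),\ \max_{Q'}[V'(Q')-w(Q')(1-T(Q'))]\big\}.
\end{aligned}
\]

The second quantity is needed only below level \(m\). The optimum is the sum of \(\max\{0,V(Q)\}\) over the squares of level \(m\), and backtracking gives \(\widehat A\).

## 5 Conclusion

For planar crystal images with separated, unscreened defects, the noise threshold for locating most defects is given by (3). It is attained with bounded localization error and in polynomial time. The far field removes the logarithmic penalty that a search over the cores would pay.

The constant \(R\) and the exponent of the running time are large near the threshold, and we have made no numerical experiments. The critical case \(\gamma=\gamma_*\), high angle grain boundaries and colored noise are not treated. It would be useful to know whether synchrosqueezed phase estimates can replace the exhaustive local fits without changing the threshold.

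## A Proofs of the results in Section 3

We use the van der Corput inequality of [15, Proposition 2.1]. If \(q\) is a real polynomial of degree at most \(n\) and \(S_1\) is a unit square, then

\[
\Big|\int_{S_1}g\,e^{iq}\Big|\le C\|g\|_{C^1(S_1)}\big(\operatorname{osc}_{S_1}q\big)^{-1/n}. \tag{6}
\]

We also record two consequences of Definition 2.1.

First, suppose all points of \(Z'\subset Z\) are at distance at least \(d\) from \(x_0\). Let \(\rho\) be large with \(\rho\le\min\{L,d/20\}\). On \(B(x_0,10\rho)\), choose branches of

\[
\Psi_k=\ln\alpha_k(x/N)+i\Big(N\phi_k(x/N)+\sum_{z\in Z'}D_{z,k}\Big).
\]

Then there are polynomials \(P_k\) of degree at most \(n\) with

\[
|\Psi_k-P_k|\le C\big(\rho^{-1}+d^2(\rho/d)^{n+1}\big)\quad\text{on }B(x_0,10\rho). \tag{7}
\]

Indeed, the Taylor remainder of the smooth terms is at most \(CN^{1-\beta}\rho^\beta\), which is at most \(C/\rho\) since \(\rho\le L\). The remainder of the defect terms is at most \(C\rho^{n+1}\sum_{z\in Z'}|z-x_0|^{-n-1}\). This sum is \(O(d^{1-n})\) because the defects are at least \(1\) apart.

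Second, on a square of side \(\rho\) that avoids the cores, (A2) gives

\[
\operatorname{osc}\Phi_k\le2M\rho,\qquad
\operatorname{osc}(\Phi_k-\Phi_l)\ge\rho/(2M)\quad(k\ne l). \tag{8}
\]

For the lower bound, follow the gradient from the center to the boundary. Consequently, polynomials that are within \(1\) of branches of \(\ln\alpha_k+i\Phi_k\) on a large square \(S\) form an element of \(\mathcal M(S)\), after multiples of \(2\pi i\) are subtracted.

### A.1 Proof of Lemma 3.4

Norms are taken on \(S\). Let \(P'\) be a net point within \(1/\rho\) of \(P\), so that \(\|f_{P'}-f\|\le C\mu\). The definition of \(\widehat P\) gives

\[
\|f_{\widehat P}-f\|^2\le\|f_{P'}-f\|^2+2\sigma W\big((f_{\widehat P}-f_{P'})1_S\big).
\]

Outside an event of probability \(\rho^Ce^{-2\ln^2\rho}\), every net point \(P''\) satisfies
\(W((f_{P''}-f_{P'})1_S)\le2\ln\rho\,\|f_{P''}-f_{P'}\|\).
Then \(\|f_{\widehat P}-f_P\|\le C\mu\). Rescale \(S\) to a unit square. The last bound becomes

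\[
\|f_{\widehat P}-f_P\|\le\delta:=C\mu/\rho,
\]

and \(\delta\) is small.

The real parts of all the polynomials are bounded in \(C^1\). By (6), the functions \(e^{P_k}\) are almost orthogonal, so \(|\int f_P\,\overline{e^{P_k}}|\ge c\). The same holds with \(f_{\widehat P}\) in place of \(f_P\) and a smaller \(c\). Hence some \(e^{\widehat P_l}\) has correlation at least \(c\) with \(e^{P_k}\), and (6) gives \(\operatorname{osc}\Im(\widehat P_l-P_k)\le C\). Different \(k\) give different \(l\), by the separation in Definition 3.1. Relabel so that \(l=k\).

Modulo \(2\pi i\), the polynomials \(\Delta_k=\widehat P_k-P_k\) lie in a fixed bounded set. Put \(g_k=e^{\Delta_k}-1\). On that set, both \(\|g_k\|_{L^2(S)}\) and \(\|g_k\|_{C^1(8S)}\) are comparable to the distance from \(\Delta_k\) to \(2\pi i\mathbb Z\). This follows by linearization near \(2\pi i\mathbb Z\) and by compactness elsewhere. Applying (6) to the cross terms gives

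\[
\delta^2\ge\Big\|\sum_ke^{P_k}g_k\Big\|^2\ge\big(c-C\rho^{-1/n}\big)\sum_k\|g_k\|^2.
\]

Thus \(|g_k|\le C\delta\) on \(8S\). ∎

### A.2 Proof of Lemma 3.5

On each square apply (7) with \(Z'=Z\), \(d=\varrho/2\) and \(\rho=\sqrt\varrho\). Since \(n\ge4\), the error is \(O(1/\rho)\). Apply Lemma 3.4 with \(\mu=C\ln\rho\) and take a union bound. With the stated probability, every fit is within \(o(1)\) of the true components on its own square and on the next one.

By (8), two distinct true components have opposite phases somewhere in each square, and there they differ by at least \(2/M\). So the pairings are correct. Each resulting curve stays within \(o(1)\) of some \(\alpha_ke^{i\Phi_k}\), whose modulus is at least \(1/M\). The two curves therefore have the same winding number, namely the sum of \(b_{z,k}\) over the enclosed defects. ∎

### A.3 Proof of Theorem 3.6

For large \(r\), the square \(S\), the set \(\mathcal T\) and the squares of the charge estimate all lie in the stated annulus. Also \(S\) is disjoint from \(\mathcal T\), and \(\mathcal T\subset8S\subset B(x_0,10\rho)\).

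In both cases Lemma 3.5 applies to the circle of radius \(\rho\). In case (ii), \(G\) is an isolated cluster. If its total charge is nonzero, that lemma proves the claim. Otherwise let \(z\) and \(p\) be as in Definition 2.3. In case (i), put \(z=x_0\), \(p=0\) and \(D_G=0\). In both remaining cases,

\[
\Lambda:=1+\|p\|_z\le Cr\ln^2r.
\]

Use polar coordinates \((s,\theta)\) about \(x_0\). For \(s\ge r\zeta\), inequality (4) gives

\[
D_G=\frac{p(\theta)}s+O\Big(\frac{\Lambda r^{-c}}s\Big),\qquad
|D_G|\le\frac{C\Lambda}s\le r^{-c}. \tag{9}
\]

Here moving the center from \(z\) to \(x_0\) costs \(O(\Lambda r/s^2)\), which is covered by the error term.

**Step 1: the fit.** Apply (7) with \(Z'=Z\setminus G\) and \(d=r'\). Since \(\zeta^{n+1}\ge r^6\ge r'^3\), we obtain polynomials with \(|\Psi_k-P_k|\le C/\rho\). The true components are \(e^{\Psi_k+iD_{G,k}}\). By (8) and (9), we may take \(P\in\mathcal M(S)\), and \(|f-f_P|\le C\Lambda/\rho\) on \(S\).

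Lemma 3.4 applies with \(\mu=C\Lambda\ln\rho=o(\rho)\). Condition on the data in \(S\), on the event that its conclusion holds. Relabeling the components does not change \(\|X\|\). On \(\mathcal T\) we have \(1/\rho\le1/(\zeta s)\), so

\[
e^{\Psi_k}=e^{\widehat P_k}\big(1+O(\Lambda r^{-c}/s)\big).
\]

Moreover, \(\alpha_k(x/N)=\alpha_k(z/N)+O(L/N)\) there, and \(L/N\le r^{-c}\). Put \(\tilde p_k=\alpha_k(z/N)p_k/\sigma\), so that \(\|\tilde p\|=\|p\|_z\). Expanding \(e^{iD_{G,k}}\) and using (9), we get

\[
f-f_{\widehat P}=\sigma\varphi_{\tilde p}+O(\Lambda r^{-c}/s)\quad\text{on }\mathcal T. \tag{10}
\]

**Step 2: the templates.** For unit vectors \(e,e'\in\mathcal E\) we claim that

\[
\langle\varphi_e,\varphi_{e'}\rangle=\ell\big(\langle e,e'\rangle+O(r^{-c})\big). \tag{11}
\]

The terms with equal component indices give exactly \(\ell\langle e,e'\rangle\). For \(k\ne l\), tile \(\mathcal T\) by squares of side \(\sqrt r\). On each full square, \(\Im(\widehat P_k-\widehat P_l)\) is within \(1\) of a branch of \(\Phi_k-\Phi_l\). Its oscillation is therefore at least \(c\sqrt r\), by (8). By (6), the square contributes at most \(Cr^{-1/(2n)}\) times the integral of \(s^{-2}\) over it. The squares cut by the boundary contribute \(O(r^{-1/2})\) in total. This proves (11).

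**Step 3: the probabilities.** The noise in \(\mathcal T\) is independent of the fit. By (10) and (11), \(X\) is conditionally Gaussian in the fixed space \(\mathcal E\). Its mean is \(\tilde p+O(\Lambda r^{-c})\), and its covariance is at most \((1+o(1))/\ell\) times the identity. Also \(\ell\ge(1-3\eta)\ln(r'/r)\).

In case (i) the mean is \(o(1)\), so

\[
\mathbb P(\|X\|\ge\gamma_1)\le\exp\big(-(1-o(1))\gamma_1^2\ell/2\big).
\]

The exceptional events of Lemmas 3.4 and 3.5 have probability smaller than any power of \(1/r\). Together these bounds give (i).

In case (ii) the mean has norm at least \((\gamma+\gamma_1)/2\) for large \(r\). Hence \(\mathbb P(\|X\|<\gamma_1)\le e^{-c\ell}\), which gives (ii). ∎

## B Proofs for Section 4 and of Theorem 2.4

### B.1 Proof of Lemma 4.2

Fix a level \(j\). An active square for \(A^*\) contains a defect, so there are at most \(K\) of them. We divide them into three classes.

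- The square \(Q_j(z)\) fails to be interior only if \(z\) is within \(2r_{j+1}\) of the boundary of \(Q_{j+2}(z)\). Under the random translation, this has probability at most \(8r_{j+1}/r_{j+2}\le8r_j^{-\eta}\).
- At most \(K/t_j^2\) squares contain more than \(t_j^2\) defects.
- Every other active square \(Q\) satisfies \(Z\cap B(x_Q,r_{j+1})=Z\cap Q\). By Theorem 3.6(ii), \(\mathbb P(T(Q)=0)\le r_j^{-c}\).

Therefore

\[
\mathbb E\operatorname{cost}(A^*)\le K\sum_{j\ge0}w_j\big(8r_j^{-\eta}+t_j^{-2}+r_j^{-c}\big).
\]

Since \(w_j\le2\eta t_j\) and \(t_j\ge(1+\eta)^jt_0\), the sum tends to zero as \(t_0\to\infty\). ∎

### B.2 Proof of Lemma 4.3

Condition on the translation. Fix an integer \(F>\epsilon K/4\), so that \(F\ge1\). Fix an ordered list \(a_1,\ldots,a_F\) of false leaves lying in distinct squares of level \(j_*\).

Let \(h_i\) be the largest \(h\le m\) such that \(Q_h(a_i)\) contains no defect and none of \(a_1,\ldots,a_{i-1}\). Then \(h_i\ge j_*\). Call the squares \(Q_j(a_i)\) with \(0\le j\le h_i-2\) *private*. They are all distinct, because \(a_i\) is the first listed leaf in each of its private squares. A private square \(Q\) is *clean* if \(Q^{++}\setminus Q\) contains no listed leaf.

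**Step 1: clean squares are active.** Let \(A\) be any admissible set whose false leaves are exactly those listed, and let \(Q=Q_j(a_i)\) be clean. The square \(Q^{++}\) contains no defect. Every leaf in it is false. Indeed, the square of level \(j_*\) around such a leaf either lies in \(Q^{++}\) or equals \(Q_{j_*}(a_i)\). So \(Q^{++}\setminus Q\) contains no leaf of \(A\), and \(Q\) is active for \(A\).

**Step 2: most of the weight is clean.** Suppose the private square \(Q=Q_j(a_i)\) is not clean. Let \(a_u\) be the first listed leaf in \(Q^{++}\setminus Q\). Then \(u>i\), since \(a_i\) is the first listed leaf in \(Q^{++}\). The square \(Q_j(a_u)\) contains no defect and no earlier leaf, whereas \(Q_{j+2}(a_u)\) contains \(a_i\). Hence \(j\in\{h_u-1,h_u\}\).

The pair \((u,j)\) determines \(Q\), because \(a_i\) is the first listed leaf in \(Q_{j+2}(a_u)\). So each \(u\) accounts for at most two squares that are not clean, each of weight at most \(w_{h_u}\). The private squares of \(a_i\) have total weight \(t_{h_i-1}-t_0\). Thus the total clean weight is at least

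\[
\sum_i\big(t_{h_i-1}-t_0-2w_{h_i}\big)\ge(1-9\eta)\sum_it_{h_i+1}. \tag{12}
\]

Here we used \(t_{h-1}\ge(1-4\eta)t_{h+1}\), \(t_0\le\eta t_{h+1}\) and \(w_h\le2\eta t_{h+1}\), valid for \(h\ge j_*\).

**Step 3: the clean tests are independent.** The test of a square that is not interior is identically zero. Let \(Q\ne Q'\) be clean interior squares of levels \(j\ge j'\).

If \(Q'\subset Q\), the annulus of \(Q'\) lies within distance \(r_j/\sqrt2+r_j/4\) of \(x_Q\). It is then inside the hole of the annulus of \(Q\). Otherwise \(Q'\) lies outside \(Q^{++}\), because \(Q\) is clean. Then \(Q'^{++}\) and \(Q^{++}\) are disjoint, and they contain the respective annuli. In both cases the two tests use disjoint parts of the noise.

Theorem 3.6(i) gives \(\mathbb P(T(Q)=1)\le2^{-\lambda w(Q)}\) for every clean \(Q\). For large \(t_0\), it follows that

\[
\mathbb E\,2^{-\lambda w(Q)(1-T(Q))}\le2\cdot2^{-\lambda w(Q)}\le2^{-(1-\eta)\lambda w(Q)}.
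\]

Combine this with Step 1, Markov's inequality, (12) and (5). The probability that some admissible set with these false leaves has cost at most \(2F\) is at most

\[
4^{\lambda F}\prod_{i=1}^Fr_{h_i+1}^{-\lambda'}. \tag{13}
\]

**Step 4: summation over the lists.** Fix \(a_1,\ldots,a_{i-1}\). If \(h_i=h<m\), then \(Q_{h+1}(a_i)\) contains a defect or an earlier leaf. There are at most \((K+F)r_{h+1}^2\) such choices of \(a_i\). If \(h_i=m\), there are at most \(N^2\) choices, and \(r_{m+1}>L\). Thus

\[
\sum_{a_i}r_{h_i+1}^{-\lambda'}\le(K+F)\sum_{h\ge j_*}r_{h+1}^{2-\lambda'}+N^2L^{-\lambda'}.
\]

By (3) and (5), we have \(\lambda'>2\) and \(N^2L^{-\lambda'}=o(N^\kappa)\). Also \(N^\kappa\le K+F\). So the right side is at most \((K+F)\delta\), where \(\delta\) is as small as we wish when \(t_0\) and \(N\) are large.

The event bounded in (13) does not depend on the order of the list, and each set of \(F\) leaves has \(F!\) orders. Summing over \(a_F,a_{F-1},\ldots,a_1\) in turn, the union bound over all sets is at most

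\[
\frac{\big(4^\lambda(K+F)\delta\big)^F}{F!}\le\big(e\,4^\lambda(1+4/\epsilon)\,\delta\big)^F.
\]

For small \(\delta\), the sum over \(F\ge1\) is at most \(\epsilon/4\). ∎

### B.3 Proof of Theorem 2.4

By Lemma 4.2 and Markov's inequality, \(\operatorname{cost}(A^*)\le\epsilon K/4\) with probability at least \(1-\epsilon/4\). Assume this and the conclusion of Lemma 4.3.

Let \(\widehat A\) have \(F\) false leaves and \(H\) others. Each of the latter shares its square of level \(j_*\) with exactly one defect, and these defects are distinct. So \(H\le K\). Comparison with \(A^*\) gives

\[
H+F-\operatorname{cost}(\widehat A)\ge K-\epsilon K/4.
\]

If \(F>\epsilon K/4\), this implies \(\operatorname{cost}(\widehat A)\le2F\), contrary to Lemma 4.3. Hence \(F\le\epsilon K/4\), and the same inequality gives \(K-H\le\epsilon K/2\). Matched points are within \(\sqrt2\,r_{j_*}<R/5\) of each other.

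Lemma 3.5 applies to the circle of radius \(2r_{j_*}\) about each of the \(K\) squares of level \(j_*\) that contain a defect. Each circle encloses that defect alone. For large \(t_0\), the expected number of wrong charges is at most \(\epsilon^2K/16\). So there are at most \(\epsilon K/4\) of them, with probability at least \(1-\epsilon/4\). Discard the corresponding pairs as well. In total, at most \(3\epsilon K/4\) defects and \(\epsilon K/2\) entries are discarded.

The operation count was given in Section 4.3. ∎

## C Proof of Theorem 2.5

Put \(D_z(x)=p(\arg(x-z))/|x-z|\), and let every image below equal \(f^0\) in its cores. Let \(\chi\) be a smooth cutoff, with values in \([0,1]\), equal to \(1\) on \([0,1]\) and to \(0\) on \([2,\infty)\). Set

\[
L'=L\ln N,\qquad\widetilde D_z(x)=\chi(|x-z|/L')\,D_z(x).
\]

We use images with amplitudes \(a_k\) and one of two kinds of phases.

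1. \(\Phi_k=\xi_k\cdot x+\sum_zD_{z,k}\), with defects at least \(N^c\) apart.
2. \(\Phi_k=\xi_k\cdot x+\sum_z\widetilde D_{z,k}\), with defects at least \(L'/2\) apart.

Both kinds belong to \(\mathcal F(N,\gamma,R)\) for large \(N\). Condition (A3) is immediate. For (A2), the nearest defect changes the gradient by \(O(M^{-2})\), and all the others together change it by \(o(1)\). A cluster \(G\) satisfies (4) with the profile \(|G|p\).

For the second kind we must also check (A1), since the tail \(\tau=\sum_z(\widetilde D_z-D_z)\) is counted as part of \(N\phi(x/N)\). Summing over the separated defects gives \(|\tau|=o(N)\), and

\[
|\nabla^\nu\tau|\le C_\nu L'^{-\nu-1}\ln N\qquad(\nu\ge1).
\]

By interpolation, the function \(y\mapsto\tau(Ny)/N\) has \(C^\beta\) norm at most
\(o(1)+CN^{\beta-1}L'^{-\beta-1}\ln N\), which tends to zero.

### C.1 Proof of part (i)

Choose \(z\) uniformly among the integer points of \(\Omega_0\), and let \(f_z\) be the image of the second kind with this one defect. Put

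\[
u_z=(f_z-f^0)/\sigma,\qquad u_z^\varrho=u_z1_{\{|x-z|\ge\varrho\}}.
\]

Then \(u_z\) is supported in \(B(z,2L')\), and \(|u_z|\le C/(1+|x-z|)\). Expand the exponentials and integrate the cross terms between components by parts. This gives

\[
\|u_z^\varrho\|^2\le\gamma^2\ln^+(L'/\varrho)+C\qquad(\varrho\ge1). \tag{14}
\]

Let \(Y_0(u)=(Y(u)-\langle f^0,u\rangle)/\sigma\). The likelihood ratio of \(f_z\) against \(f^0\) is

\[
\mathcal L_z=\exp\big(Y_0(u_z)-\|u_z\|^2/2\big).
\]

Put \(\omega=(\ln N)^{2/3}\). Let \(\mathcal G_z\) be the event that
\(Y_0(u_z^\varrho)\le\|u_z^\varrho\|^2+\omega\)
for all powers of two \(\varrho\in[1,8L']\). Under \(f_z\), each \(Y_0(u_z^\varrho)\) has mean \(\|u_z^\varrho\|^2\) and variance \(O(\ln N)\). So \(\mathcal G_z\) has probability \(1-o(1)\) under \(f_z\), uniformly in \(z\).

Let \(\widetilde{\mathcal L}\) be the average of \(\mathcal L_z1_{\mathcal G_z}\) over \(z\), and let \(\mathbb E_0\) denote expectation under \(f^0\). Then \(\mathbb E_0\widetilde{\mathcal L}=1-o(1)\). We now bound the second moment.

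If \(|z-y|>4L'\), the supports are disjoint, and \(\mathbb E_0\mathcal L_z\mathcal L_y=1\). Otherwise choose a power of two \(\varrho\) with \(\varrho\le1+|z-y|<2\varrho\). Bound \(1_{\mathcal G_z}\) by \(\exp(\|u_z^\varrho\|^2+\omega-Y_0(u_z^\varrho))\). A Gaussian integration gives

\[
\mathbb E_0\big[\mathcal L_z\mathcal L_y1_{\mathcal G_z}\big]
\le\exp\Big(\omega+\tfrac12\|u_z^\varrho\|^2+\langle u_z-u_z^\varrho,u_y\rangle\Big).
\]

The last inner product is \(O(1)\), by the pointwise bound on \(u_z\) and \(u_y\). Using (14) and summing over \(v=y-z\), we obtain

\[
\begin{aligned}
\mathbb E_0\widetilde{\mathcal L}^2
&\le1+Ce^\omega N^{-2}\sum_{|v|\le4L'}\Big(\frac{L'}{1+|v|}\Big)^{\gamma^2/2}\\
&\le1+N^{-2+o(1)}\max\{L^2,L^{\gamma^2/2}\}.
\end{aligned}
\]

This is \(1+o(1)\), because \(L^{\gamma_*(0)^2/2}=N^2\) and \(\gamma_*(0)>2\). Hence \(\widetilde{\mathcal L}\to1\) in \(L^1\). The full average of the \(\mathcal L_z\) differs from \(\widetilde{\mathcal L}\) by \(o(1)\) in \(L^1\), which proves (i). ∎

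### C.2 Proof of part (ii)

Divide \(\Omega_0\) into cells of side \(d=N/\lceil\sqrt K\rceil\), and select \(K\) of them. Place \(z_i\) uniformly in the concentric square of side \(d/2\) in the \(i\)th cell, independently for each \(i\). Use phases of the first kind if \(d\le L'\), and of the second kind otherwise. Put \(d_0=\min\{d,L'\}\). Then

\[
\frac{4\ln d}{\ln d_0}\to\gamma_*(\kappa)^2. \tag{15}
\]

Fix \(i\), and let \(x_i\) be the center of its cell. Define a reference image \(f^{(i)}\) by removing the core of \(z_i\) and replacing its field by that of a defect at \(x_i\), restricted to \(|x-x_i|\ge d\). This image does not depend on \(z_i\).

Outside \(B(x_i,d)\), the difference \(f-f^{(i)}\) is \(O(d/|x-x_i|^2)\) and has bounded energy. Inside that disc it is \(O(1/(1+|x-z_i|))\). So, up to a bounded amount, its energy comes from the region \(M\le|x-z_i|\le d_0/4\).

In that region the phases of \(f^{(i)}\) have gradients \(\xi_k+o(1)\). Averaging over large squares of fixed side shows that the cross terms between components contribute \(o(\ln N)\). Therefore, uniformly in the positions,

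\[
v:=\|f-f^{(i)}\|^2/\sigma^2\le(\gamma^2+o(1))\ln d_0.
\]

Let \(\mathcal H_i\) be the event that the estimator returns at most \(\ln N\) points in cell \(i\), one of which is within \(R\) of \(z_i\). If the data come from \(f^{(i)}\), the output is independent of \(z_i\). In that case \(\mathcal H_i\) has probability at most \(CR^2d^{-2}\ln N\).

Given the positions, the log likelihood ratio of \(f\) against \(f^{(i)}\) is Gaussian under \(f\), with mean \(v/2\) and variance \(v\). It exceeds \(v/2+(\ln N)^{2/3}\) with probability \(o(1)\). Changing the measure on the complementary event gives

\[
\mathbb P(\mathcal H_i)\le o(1)+N^{o(1)}d_0^{\gamma^2/2}d^{-2}=o(1),
\]

by (15) and \(\gamma<\gamma_*(\kappa)\). The bound is uniform in \(i\) and in the estimator.

For large \(N\), every point within \(R\) of \(z_i\) lies in cell \(i\). At most \(2K/\ln N\) cells contain more than \(\ln N\) returned points. The expected number of located defects is therefore at most \(\sum_i\mathbb P(\mathcal H_i)+2K/\ln N=o(K)\). ∎
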